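\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newcommand{\tok}{\mathbin{\wr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\reads}{\mathcal{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\fresh}{\mathit{fresh}}
\newcommand{\dloc}{\mathit{dloc}}

\title{A Short Correctness Proof for the\\ BPE Tokenization DFA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Berglund, Martens and van der Merwe gave an algorithm which turns a
deterministic finite automaton (DFA) for a language into a DFA for the byte
pair encoding (BPE) tokenizations of that language. We give a short proof that
their algorithm is correct. Applying a rule to a set of tokenizations and
merging it into an automaton turn out to have the same description: take an
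inverse homomorphic image, then forbid at most two pairs of adjacent tokens.
The proof covers every dictionary, proper or not. Their tight bound on the
number of states follows in a few lines, and we also give a direct
construction of their subsequential tokenizer.
\end{abstract}

\section{Introduction}

Language models usually receive their input as a sequence of subword tokens,
often produced by byte pair encoding (BPE)~\cite{sennrich}. A BPE tokenizer
starts from single symbols and works through a list of rules, each of which
joins two neighboring tokens.

For example, suppose that the first rule joins $a$ with $a$ and the second
joins $b$ with $a$. Writing $\wr$ for a token boundary, $bab$ becomes
$ba\tok b$, while $baaab$ becomes $b\tok aa\tok a\tok b$. The sequence
$ba\tok aa\tok b$ also spells $baaab$, but the tokenizer never produces it. An
automaton which validates tokenized text has to tell these two apart.

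Berglund, Martens and van der Merwe~\cite{bmm} build such automata by merging
the rules, one at a time, into a DFA over symbols. Their main theorem
\cite[Theorem~1]{bmm} says that the result accepts exactly the BPE
tokenizations of the original language. The proof has three lemmas. The first
matches runs before and after a merge, by an induction with three cases, one of
which rewrites a step already taken. The second shows, by contradiction at a
first differing token, that a merge preserves a property called
context-invariance. The third goes back into the matching of runs to identify
it with BPE.

In Section~\ref{sec:correct} we prove the same theorem, about the same
algorithm, from one identity. Let $h$ split the token $uv$ into $u\tok v$. If
$uv$ does not occur in a set $K$ of tokenizations, then the rule $u\tok v$
turns $K$ into
\[
  h^{-1}(K)\cap G,
\]
where $G$ forbids $u\tok v$, and also $u\tok uu$ when $u=v$. The algorithm
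implements this expression directly: one of its steps forms the inverse image
and the next two intersect with $G$. No run has to be rewritten.
Context-invariance is preserved because the identity also applies when $K$
consists of the labels of all runs.

The splitting map, the two forbidden pairs, and the use of context-invariance
to exclude an existing transition on $uv$ all appear within the proofs
of~\cite{bmm}. What we add is the identity and its use in place of their three
lemmas. Geng et al.~\cite{geng} used inverse homomorphisms to describe
\emph{all} token sequences spelling the strings of a language. Two other routes
lead to automata for the correct tokenizations. Cognetta and
Okazaki~\cite{cognetta} compose with one transducer per rule, project and
minimize. Vieira et al.~\cite{vieira} show that correctness for a whole
dictionary can be tested on adjacent pairs; see also the gluing property
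in~\cite[Corollary~2]{formalizing}, and Nidh\"ogg~\cite{nidhogg}, who proves
the test again and traces it to GitHub's \texttt{bpe} library. Our
Lemma~\ref{lem:pass} is a one-rule analogue of that test. Both routes
construct their automata differently from~\cite{bmm}, so to obtain the theorem
from either, one would still have to analyze the merge algorithm. We use none of
these results.

Section~\ref{sec:bounds} derives the state bound of~\cite{bmm}, and
Section~\ref{sec:transducer} the subsequential transducer.

\section{Notation and Definitions}

Fix a finite alphabet $\Sigma$. A \emph{token} is a nonempty string over
$\Sigma$, and a \emph{tokenization} is a finite sequence
$x_1\tok\cdots\tok x_k$ of tokens, the empty one being $\eps$. We use $u,v,x$
for tokens and $\tau,\phi,\psi$ for tokenizations. Phrases such as `$\tau$
begins with $v$' and `$uv$ occurs in $\tau$' always refer to whole tokens. The
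map $\pi$ erases the boundaries: $\pi(x_1\tok\cdots\tok x_k)=x_1\cdots x_k$.

\begin{definition}
A \emph{token DFA} $A=(Q,\Gamma,q_0,\delta,F)$ is a DFA whose alphabet $\Gamma$
is a finite set of tokens and whose transition function may be partial. We
regard $\delta$ as undefined on tokens outside $\Gamma$, extend it to
tokenizations as usual, and put
\begin{align*}
 \lang(A)&=\{\tau\mid\delta(q_0,\tau)\in F\},\\
 \reads(A)&=\{\tau\mid\delta(q,\tau)\text{ is defined for some }q\in Q\}.
\end{align*}
We call $A$ \emph{context-invariant} if $\pi$ is injective on $\reads(A)$.
\end{definition}

Viewing each symbol as a token turns a DFA over $\Sigma$ into its \emph{base
token DFA}. This is context-invariant, since a string can be cut into single
symbols in only one way.

\begin{definition}
A \emph{rule} is a pair of tokens $u\tok v$. Its \emph{pass} $\mu$ transforms a
tokenization by replacing the leftmost occurrence of $u\tok v$ with $uv$ until
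none remains. A \emph{dictionary} is a list of rules
$D=[u_1\tok v_1,\ldots,u_n\tok v_n]$. We write $\mu_i$ for the pass of its
$i$th rule and $D_i$ for the list of its first $i$ rules. The \emph{BPE
tokenization} of a string of symbols $\alpha_1\cdots\alpha_m$ is
\[
 \T^D(\alpha_1\cdots\alpha_m)
   =(\mu_n\circ\cdots\circ\mu_1)(\alpha_1\tok\cdots\tok\alpha_m).
\]
\end{definition}

A pass only removes boundaries, so $\pi\circ\mu=\pi$. Since $uv$ is neither $u$
nor $v$, a replacement creates no new occurrence of $u\tok v$. A pass is
therefore a single sweep from the left: $\mu(\eps)=\eps$, and
\begin{equation}\label{eq:sweep}
\begin{aligned}
 \mu(u\tok v\tok\tau)&=uv\tok\mu(\tau),\\
 \mu(x\tok\tau)&=x\tok\mu(\tau)
   \quad\text{if $x\tok\tau$ does not begin with $u\tok v$.}
\end{aligned}
\end{equation}

\begin{remark}
This is the function $\T^D$ defined in~\cite[Algorithm~1]{bmm}. There $D$ is
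assumed to be \emph{proper}, meaning that each $u_i$ and $v_i$ is a symbol or
the product of an earlier rule. We do not need that assumption. Tokenizers which
may return to an earlier rule can compute a different function; see
\cite[Section~2]{nidhogg} for a comparison.
\end{remark}

\section{The Construction}

Algorithm~\ref{alg:merge} is Algorithm~2 of~\cite{bmm}, with its loops
collected into four steps and a name, $V$, given to the set of tokens that are
not copied.

\begin{algorithm}[htb]
\caption{Merging a rule $u\tok v$ into a token DFA $(Q,\Gamma,q_0,\delta,F)$}
\label{alg:merge}
\begin{enumerate}
\item Let $S_2$ be the set of states with an incoming transition on $u$ and an
  outgoing transition on $v$. Let $V=\{v\}$ if $u\ne v$, and $V=\{v,uv\}$ if
  $u=v$.
\item Add $uv$ to $\Gamma$. Wherever $\delta(q,u\tok v)$ is defined, set
  $\delta(q,uv)=\delta(q,u\tok v)$.
\item For each $s\in S_2$ add a state $\fresh(s)$, final if and only if $s$ is,
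  and set $\delta(\fresh(s),x)=\delta(s,x)$ for all $x\in\Gamma\setminus V$.
\item Redirect each transition on $u$ whose target $s$ lies in $S_2$ to
  $\fresh(s)$. This includes transitions leaving fresh states.
\end{enumerate}
\end{algorithm}

\begin{example}[from~\cite{bmm}]
Merge $a\tok a$ into the DFA for $\{a,b\}^*$ with the single state $q$. Here
$S_2=\{q\}$ and $V=\{a,aa\}$. Step~2 adds a loop on $aa$, after which every
tokenization over $\{a,b,aa\}$ is accepted. Step~3 creates $\fresh(q)$, whose
only transition returns to $q$ on $b$, and step~4 sends the transition on $a$
to $\fresh(q)$. These two steps remove exactly the tokenizations containing
$a\tok a$ or $a\tok aa$.
\end{example}

\section{Proof of Correctness}\label{sec:correct}

Fix a rule $u\tok v$ with pass $\mu$. Let $h$ be the homomorphism on
tokenizations which sends $uv$ to $u\tok v$ and fixes every other token. The
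two cases in the definition of $V$ then become one:
\[
 x\in V\quad\text{if and only if}\quad h(x)\text{ begins with }v.
\]
Let $G$ be the set of tokenizations in which no $u$ is immediately followed by
a token of $V$. We first describe the pass in terms of $h$ and $G$.

\begin{lemma}\label{lem:pass}
If $K$ is a set of tokenizations in which $uv$ does not occur, then
$\mu(K)=h^{-1}(K)\cap G$.
\end{lemma}

\begin{proof}
We show by induction on length that $\phi\in G$ if and only if
$\mu(h(\phi))=\phi$. Both hold for $\eps$, so let $\phi=x\tok\psi$. If $x=u$
and $h(\psi)$ begins with $v$, both fail: $\psi$ begins with a token of $V$,
and $\mu(h(\phi))$ begins with $uv\ne x$. Otherwise $\phi\in G$ if and only if
$\psi\in G$, and \eqref{eq:sweep} gives $\mu(h(\phi))=x\tok\mu(h(\psi))$, so
the induction hypothesis applies.

Thus every $\phi\in h^{-1}(K)\cap G$ equals $\mu(h(\phi))\in\mu(K)$.
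Conversely, let $\phi=\mu(\tau)$ with $\tau\in K$. Every $uv$ in $\phi$ was made
by the pass, so $h(\phi)=\tau\in K$. Hence $\mu(h(\phi))=\phi$, and
$\phi\in G$. \qed
\end{proof}

Next we describe the merge in the same terms. Let
$A=(Q,\Gamma,q_0,\delta,F)$ be the input of Algorithm~\ref{alg:merge}, and let
$A'$, with transition function $\delta'$, be its output.

\begin{lemma}\label{lem:merge}
Suppose that $A$ has no transition on $uv$, and let $q\in Q$. Then
$\delta'(q,\phi)$ is defined if and only if $\phi\in G$ and
$s=\delta(q,h(\phi))$ is defined. Its value is then $\fresh(s)$ if $\phi$ ends
in $u$ and $s\in S_2$, and $s$ otherwise.
\end{lemma}

\begin{proof}
Steps 2--4 give $A'$ exactly the following transitions.
\begin{itemize}
\item[(a)] From $p\in Q$, a token $x$ leads to $s=\delta(p,h(x))$ whenever this
  is defined, except that it leads to $\fresh(s)$ if $x=u$ and $s\in S_2$.
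\item[(b)] The state $\fresh(p)$ has the same outgoing transitions in $A'$ as
  $p$, less those on tokens of $V$.
\end{itemize}
We use induction on length. The claim is clear for $\eps$, so let
$\phi=\psi\tok x$. We may assume that $\psi\in G$ and that
$p=\delta(q,h(\psi))$ and $\delta(p,h(x))$ are defined, as otherwise both sides
fail by the induction hypothesis, (a) and (b). After reading $\psi$, the
automaton $A'$ is in $p$ or $\fresh(p)$. It is unable to read $x$ exactly when
$x\in V$ and it is in $\fresh(p)$, that is, when
\[
 x\in V,\qquad \psi\text{ ends in }u,\qquad\text{and}\qquad p\in S_2 .
\]
The first two conditions say that $\phi\notin G$. They imply the third, since
$A$ then enters $p$ on $u$ and leaves it on $v$. So $A'$ reads $x$ exactly when
$\phi\in G$, and (a) and (b) give the stated target. \qed
\end{proof}

The two descriptions agree, which gives the theorem. Its last sentence, for
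proper $D$, is \cite[Theorem~1]{bmm}.

\begin{theorem}\label{thm:main}
Let $A_0$ be a context-invariant token DFA and
$D=[u_1\tok v_1,\ldots,u_n\tok v_n]$ a dictionary. For $1\le i\le n$, obtain
$A_i$ by merging $u_i\tok v_i$ into $A_{i-1}$. Then each $A_i$ is a
context-invariant token DFA with $\lang(A_i)=\mu_i(\lang(A_{i-1}))$. In
particular, if $A_0$ is the base token DFA of a DFA accepting
$L\subseteq\Sigma^*$, then $\lang(A_i)=\T^{D_i}(L)$ for $0\le i\le n$.
\end{theorem}

\begin{proof}
It suffices to treat one merge, of a rule $u\tok v$ into a context-invariant
$A$. If $u\tok v\notin\reads(A)$, the merge changes no state or transition, and
$\mu$ fixes every member of $\lang(A)$, so we are done. Otherwise
context-invariance gives $uv\notin\reads(A)$. So $A$ has no transition on $uv$,
step~2 conflicts with no existing transition, and
Lemmas~\ref{lem:merge} and~\ref{lem:pass} give
\begin{align*}
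 \lang(A')&=h^{-1}(\lang(A))\cap G=\mu(\lang(A)),\\
 \reads(A')&=h^{-1}(\reads(A))\cap G=\mu(\reads(A)).
\end{align*}
The first line uses that $\fresh(s)$ is final exactly when $s$ is. The second
uses that, by (b), whatever $A'$ can read from $\fresh(s)$ it can read from
$s$. Finally, $\pi$ is injective on $\mu(\reads(A))$, because
$\pi\circ\mu=\pi$ is injective on $\reads(A)$. So $A'$ is
context-invariant. \qed
\end{proof}

\section{State Bounds and Locality}\label{sec:bounds}

Lemma~\ref{lem:merge} also says where each run ends, and this controls the size
of the automata. Following~\cite{bmm}, let $E_\tau(A)$ be the set of states of
the form $\delta(q,\tau)$ with $q\in Q$. The \emph{degree of $k$-locality}
$\dloc(A,k)$ is the largest $|E_\tau(A)|$ over all $\tau$ with $k$ tokens. The
next two results correspond to Lemma~4 and Theorem~2 of~\cite{bmm}.

\begin{corollary}\label{cor:dloc}
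If $A'$ results from merging a rule into a context-invariant token DFA $A$,
then $\dloc(A',k)\le\dloc(A,k)$ for all $k\ge1$.
\end{corollary}

\begin{proof}
As above, either the merge changes no transition or Lemma~\ref{lem:merge}
applies. Fix $\phi$ with $k$ tokens. By (b), each state of $E_\phi(A')$ has the
form $\delta'(q,\phi)$ with $q\in Q$, and by the lemma it is determined by
$\delta(q,h(\phi))$. Let $\tau$ consist of the last $k$ tokens of $h(\phi)$.
Then $|E_\phi(A')|\le|E_{h(\phi)}(A)|\le|E_\tau(A)|\le\dloc(A,k)$. \qed
\end{proof}

\begin{theorem}
In Theorem~\ref{thm:main}, if $A_0$ has $m$ states, then $A_n$ has at most
$m+n\cdot\dloc(A_0,1)$ states. For every $n$, some $A_0$ and some proper $D$
attain this bound.
\end{theorem}

\begin{proof}
The $i$th merge adds one state for each member of
$S_2\subseteq E_{u_i}(A_{i-1})$, hence at most $\dloc(A_0,1)$ states by
Corollary~\ref{cor:dloc}.

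For tightness, let $A_0$ be the one-state base token DFA for $a^*$, and let
$u_i=v_i=a^{2^{i-1}}$. The bound is then $n+1$. By Theorem~\ref{thm:main},
$A_{i-1}$ accepts $\T^{D_{i-1}}(a^{2^i})=u_i\tok v_i$. So $S_2$ is nonempty in
every merge, and every merge adds a state. \qed
\end{proof}

\section{Obtaining a Transducer}\label{sec:transducer}

As in~\cite{bmm}, a \emph{subsequential transducer} is a deterministic
finite-state machine which reads one symbol and writes at most one token per
step. When the input ends, it appends a tokenization that depends only on its
state. Theorem~4 of~\cite{bmm} obtains such a transducer for a proper
dictionary from a lookahead bound and a determinization theorem. We instead
chain one machine per rule, an idea due to Cognetta and
Okazaki~\cite{cognetta}, and add a queue to respect the limit of one token per
step.

\begin{theorem}
For every dictionary $D$, some subsequential transducer computes $\T^D$.
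\end{theorem}

\begin{proof}
By \eqref{eq:sweep}, the pass of $u\tok v$ is computed by the following
machine, which holds either nothing or one token $u$. If it holds $u$ and
receives $v$, it emits $uv$ and holds nothing. In any other case, on receiving
$x$ it releases what it holds, and then holds $x$ if $x=u$ and emits $x$ if not.
At the end of its input it releases what it holds.

Connect the machines for the $n$ rules of $D$ in series, and let the last one
feed a first-in first-out queue. In each step, give one input symbol to the
first machine, let the emitted tokens propagate, and then remove and write the
front token of the queue if there is one. When the input ends, empty the
machines in order and write the whole queue. The total output on $w$ is
$\T^D(w)$.

After each step, at most $n$ tokens are held or queued. Indeed, a step brings in
one token and joining tokens only lowers the count, so a step which writes a
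token does not increase it. After a step which writes nothing, the queue is
empty and each machine holds at most one token. All these tokens lie in
$\Sigma\cup\{u_1v_1,\ldots,u_nv_n\}$, so only finitely many configurations
occur, and we take them as the states. \qed
\end{proof}

\section{Conclusions and Future Work}

The construction of~\cite{bmm} is correct because a BPE pass and a merge both
send a language $K$ to $h^{-1}(K)\cap G$. Context-invariance serves only to
ensure that the token created by a merge is new, and the same identity shows
that it is preserved. Properness plays no part.

The transducer of Section~\ref{sec:transducer} stores at most $|D|$ tokens
between steps, but this gives no polynomial bound on its number of states. We
have not addressed the question, raised in~\cite{bmm}, of how many states such
a transducer needs.

\end{document}
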